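# Splitting the restricted Gaussian oracle of a sum of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restricted Gaussian oracle of a convex function $f$ on $\mathbb R^d$ returns a sample from the density proportional to $\exp(-f-\|\cdot-z\|^2/(2t))$. It is the sampling counterpart of the proximity operator. We construct the oracle of a sum of $m$ convex functions, within $\varepsilon$ in total variation, from the oracles of the summands alone, called with variable steps $t$. No function value or subgradient is used. For arbitrary lower semicontinuous convex functions whose domains have a common interior point, the number of calls is polynomial in $m$, $d$, $\ln(1/\varepsilon)$, and the logarithm of a given conditioning bound. For functions whose Lipschitz constants add up to $L$ and a target step $\eta$, $m^2(\eta L^2+\sqrt d)$ calls suffice, up to logarithmic factors. We prove that order $m^2\sqrt d$ calls are necessary when $\eta L^2\geq4$, $d$ is large, and $\varepsilon$ is below an inverse polynomial in $m$ and $d$. Finally, keeping the steps bounded away from zero can force a number of calls exponential in $d$.

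**2020 Mathematics Subject Classification:** Primary 65C05; Secondary 47H05, 60J22, 68Q17, 90C25.

**Keywords:** log-concave sampling, operator splitting, oracle complexity, proximity operator, restricted Gaussian oracle, split Gibbs sampler

## 1 Introduction and notation

Let $\Gamma_0(\mathbb R^d)$ be the class of proper lower semicontinuous convex functions on $\mathbb R^d$. If the domain of $f\in\Gamma_0(\mathbb R^d)$ has nonempty interior, then a center $z\in\mathbb R^d$ and a step $t>0$ determine a probability measure

$$\mathsf G_f(z,t)(dx)\propto\exp\Big(-f(x)-\frac{\|x-z\|^2}{2t}\Big)dx.\tag{1}$$

Its mode is $\operatorname{prox}_{tf}z$. In a denoising problem with prior potential $f$, the proximity operator gives the maximum a posteriori estimate, whereas (1) is the whole posterior. A device which samples (1) is called a restricted Gaussian oracle. It is the basic step of proximal sampling methods [7, 15].

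Combettes [8] showed that the proximity operator of a sum can be constructed from those of its terms, with a constant step and without a qualification condition. We solve the corresponding problem for (1). Let $m\geq2$, let $(f_i)_{1\leq i\leq m}$ be functions in $\Gamma_0(\mathbb R^d)$, let $r\in\mathbb R^d$, and let $\eta>0$. The target is

$$\pi=\mathsf G_f(r,\eta),\quad\text{where}\quad f=\sum_{i=1}^mf_i.\tag{2}$$

It is defined exactly when the domains have a common interior point. A *splitting algorithm* chooses triples $(i,z,t)$ adaptively and receives, for each one, a fresh sample from $\mathsf G_{f_i}(z,t)$. It may use its own randomness and exact real arithmetic, but it has no other access to the functions. Its cost is the worst-case number of calls. Its error is the total variation distance from the law of its output to $\pi$.

Samplers for composite potentials generally need more information. Those of [15, 16, 19] treat one term by a sampling oracle and require the other to be smooth and to be evaluated or differentiated. The method of [10] uses proximity operators and subgradients, and Monte Carlo fusion [9] uses derivatives of the potentials. The split Gibbs sampler [23, 24] is a splitting algorithm in our sense, but it is biased, and the cost bounds of [24] are polynomial in $1/\varepsilon$. To our knowledge, no splitting algorithm with cost polylogarithmic in $1/\varepsilon$ has been available for general convex summands.

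In Section 2, we treat functions whose Lipschitz constants add up to $L$, at a cost of $m^2(\eta L^2+\sqrt d)$ up to logarithmic factors. In Section 3, we show that the term $m^2\sqrt d$ is unavoidable in high dimension at high accuracy, as soon as $\eta L^2\geq4$. In Section 4, we remove the Lipschitz assumption and obtain a polynomial cost, in which the conditioning of the problem enters only through its logarithm. We also show there that constant steps, which suffice in [8], cannot achieve this.

The letters $C$ and $c$ denote positive absolute constants which may change from line to line. We write $\mathsf N(y,t)$ for the Gaussian measure with mean $y$ and covariance $t\,\mathrm{Id}$, and we set $P_tF(y)=\int F\,d\mathsf N(y,t)$ and $\|x\|_H^2=\langle x\mid Hx\rangle$. The total variation and Wasserstein distances are $d_{\rm TV}$ and $W_1$. The substitution $x=r+\sqrt\eta\,x'$ turns calls into calls, so **all proofs assume that $r=0$ and $\eta=1$**. We need the following standard properties of strongly log-concave measures.

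**Lemma 1.1** [2] *Let $\mu=\mathsf G_f(z,t)$ and let $b$ be its mean. Then the following hold.*

(i) *$\operatorname{Var}_\mu\varphi\leq t\int\|\nabla\varphi\|^2d\mu$ for every smooth function $\varphi$.*

(ii) *$\int e^{\langle v\mid x-b\rangle}\mu(dx)\leq e^{t\|v\|^2/2}$ for every $v\in\mathbb R^d$.*

(iii) *If $\nu\propto e^{-\varphi}\mu$ and $\varphi$ is $\ell$-Lipschitz, then $W_1(\mu,\nu)\leq t\ell$ and $d_{\rm TV}(\mu,\nu)\leq\ell\sqrt t/2$.*

In (iii), the logarithmic Sobolev inequality bounds the relative entropy by $t\ell^2/2$. The inequalities of Talagrand and Pinsker then give the two estimates.

## 2 Multiscale splitting for Lipschitz functions

In this section, each $f_i$ is convex and $L_i$-Lipschitz, and $\sum_iL_i\leq L$. We run the split Gibbs sampler on a geometric sequence of scales and correct its bias by a single rejection test.

### 2.1 Preliminary results

The first tool is the Poisson coin of exact simulation [3]. See [5, 6] for its recent use in high-accuracy sampling.

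**Lemma 2.1** *Let $\xi$ be an integrable real random variable. Draw a Poisson variable $N$ with mean $2$, draw $N$ independent copies of $\xi$, and let $\xi_1^\circ,\ldots,\xi_N^\circ$ be their projections onto $[-1,1]$. Declare success with probability $\prod_k(1+\xi_k^\circ)/2$. Then the overall probability of success is $\exp(\mathsf E\xi-1+\theta)$, where $|\theta|\leq\mathsf E(|\xi|-1)^+$.*

*Proof.* The Poisson generating function gives the value $\exp(\mathsf E\xi^\circ-1)$, and $|\xi-\xi^\circ|=(|\xi|-1)^+$. □

We shall twice use the following observation. Suppose that an ideal rejection trial accepts with probability at least $p$, and that its accepted output has law $\nu$. If the trial is implemented within $\delta$ in total variation, then the first accepted output among $k$ trials has a law whose distance to $\nu$ is at most

$$k\delta+(1-p)^k.\tag{3}$$

An arbitrary point is returned if all the trials fail.

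Set $F_i=e^{-f_i}$, $u_s=\prod_iP_sF_i$, and $u_0=e^{-f}$. For $0\leq s<t$, define a function $w_{t,s}$ and a probability kernel $K_{t,s}$ by

$$w_{t,s}=\ln P_{t-s}u_s-\ln u_t,\qquad K_{t,s}(y)(dx)=\frac{u_s(x)}{u_t(y)}\,e^{-w_{t,s}(y)}\,\mathsf N(y,t-s)(dx).\tag{4}$$

The function $\ln P_sF_i$ is $L_i$-Lipschitz. For $s>0$, its gradient is

$$b_{i,s}(x)=\frac1s\int(x'-x)\,\mathsf G_{f_i}(x,s)(dx').\tag{5}$$

The next lemma concerns the split Gibbs sampler. Its contraction argument is of the kind used in [7, 24].

**Lemma 2.2** *Let $0<s<t$ and $y\in\mathbb R^d$, and set $h=t-s$ and $\kappa=1+mh/s$. Consider the routine*

$$\begin{array}{l}\text{Initialization}\\ \left\lfloor\ x_0=y\right.\\ \text{For }n=0,1,\ldots\\ \left\lfloor\begin{array}{l}\text{For }i=1,\ldots,m\\ \left\lfloor\ X_{i,n}\sim\mathsf G_{f_i}(x_n,s)\right.\\ x_{n+1}\sim\mathsf N\Big(\dfrac{sy+h\sum_iX_{i,n}}{s+mh},\dfrac h\kappa\Big).\end{array}\right.\end{array}\tag{6}$$

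*For $n\geq1$, the law of $x_n$ is within $e^{-n/\kappa}\sqrt\kappa\,(\sqrt d+L\sqrt h)$ of $K_{t,s}(y)$ in total variation.*

*Proof.* This is the Gibbs sampler of the measure proportional to

$$\mathsf N(y,h)(dx)\prod_iF_i(X_i)\,\mathsf N(x,s)(dX_i),$$

so $K_{t,s}(y)$ is invariant. Lemma 1.1(iii) gives $W_1(\mathsf G_{f_i}(x,s),\mathsf G_{f_i}(x',s))\leq\|x-x'\|$. Hence the Gaussian means in (6) issued from $x$ and $x'$ can be coupled at expected distance at most $(1-1/\kappa)\|x-x'\|$. The same lemma gives $W_1(\delta_y,K_{t,s}(y))\leq\sqrt{hd}+hL$.

Couple (6) with a stationary chain, using common Gaussian noise in the first $n-1$ iterations. In the last iteration, use $d_{\rm TV}(\mathsf N(a,v),\mathsf N(a',v))\leq\|a-a'\|/\sqrt v$. □

**Lemma 2.3** *Set $c_s=\sum_{i<k}\langle b_{i,s}\mid b_{k,s}\rangle$. Then, for $0\leq s<t$,*

$$w_{t,s}(y)=\int_s^t\!\int c_\sigma\,dK_{t,\sigma}(y)\,d\sigma\qquad\text{and}\qquad|w_{t,s}|\leq\frac{(t-s)L^2}2.\tag{7}$$

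*Proof.* Each factor of $u_\sigma$ solves the heat equation, so $\partial_\sigma u_\sigma-\Delta u_\sigma/2=-c_\sigma u_\sigma$. These functions and their derivatives grow at most exponentially, locally uniformly in $\sigma>0$. Therefore

$$\partial_\sigma\ln P_{t-\sigma}u_\sigma(y)=-\int c_\sigma\,dK_{t,\sigma}(y).$$

Integrate, using dominated convergence at the endpoints, and note that $|c_\sigma|\leq L^2/2$. □

### 2.2 Splitting for the oracle of the sum

**Theorem 2.4** *Suppose that the functions $(f_i)_{1\leq i\leq m}$ are convex and Lipschitz, and that their Lipschitz constants add up to at most a known number $L$. Let $\varepsilon\in\,]0,1/2]$ and set $\Lambda=\ln(md(2+\eta L^2)/\varepsilon)$. Then there is a splitting algorithm for (2) with error at most $\varepsilon$ and cost at most*

$$Cm^2\big(\eta L^2+\sqrt d\big)\Lambda^4.\tag{8}$$

*Proof.* We may assume that $L\geq1$. Set $J=\lceil2\log_2(4/\varepsilon)\rceil$, $t_0=1$, and $t_j=2^{-j}/(JL^2)$ for $1\leq j\leq J$. The ideal trial is

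$$\begin{array}{l}\text{Initialization}\\ \left\lfloor\ y_0=0\right.\\ \text{For }j=0,\ldots,J-1\\ \left\lfloor\ y_{j+1}\sim K_{t_j,t_{j+1}}(y_j)\right.\\ \text{Termination}\\ \left\lfloor\begin{array}{l}x\sim\mathsf N(y_J,t_J)\\ \text{accept }x\text{ with probability }e^{w-1},\text{ where }w=\sum_{j=1}^{J-1}w_{t_j,t_{j+1}}(y_j).\end{array}\right.\end{array}\tag{9}$$

*The law of the output.* By (7), $|w|\leq1/4$, so the acceptance probability is at least $e^{-2}$. When we multiply the kernels (4) and the factor $e^w$, the product telescopes. Thus, conditionally on acceptance, the law of $y_J$ is proportional to $u_{t_J}\,\mathsf N(0,1-t_J)$.

On the other hand, $\pi$ is obtained by drawing $y$ from the law proportional to $(P_{t_J}u_0)\,\mathsf N(0,1-t_J)$ and then drawing from $\mathsf G_f(y,t_J)$. By (7) with $s=0$, the laws of $y$ and $y_J$ are within $t_JL^2$ in total variation. By Lemma 1.1(iii), $\mathsf G_f(y,t_J)$ is within $L\sqrt{t_J}/2$ of $\mathsf N(y,t_J)$. Hence the accepted output of (9) is within $\varepsilon/4$ of $\pi$.

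*The acceptance test.* Fix $y_1,\ldots,y_J$. Draw $j$ uniformly in $\{1,\ldots,J-1\}$, then $s$ uniformly in $]t_{j+1},t_j[$, and then $z\sim K_{t_j,s}(y_j)$. For every $i$, draw $n$ samples $X_{i,l}\sim\mathsf G_{f_i}(z,s)$, and set

$$\widehat b_i=\frac1{ns}\sum_{l=1}^n(X_{i,l}-z),\qquad\xi=(J-1)\,t_{j+1}\sum_{i<k}\langle\widehat b_i\mid\widehat b_k\rangle.\tag{10}$$

Since the vectors $\widehat b_i$ are conditionally independent, (5) and (7) yield $\mathsf E\xi=w$.

Now condition on $(j,s,z)$. Write $b_i=b_{i,s}(z)$ and $\zeta_i=\sqrt{ns}\,(\widehat b_i-b_i)$. Since $t_{j+1}\leq s\leq1/(2JL^2)$, we have $|\xi|\leq1/4+J|S_1|+J|S_2|$, where

$$S_1=\sqrt{\frac sn}\sum_i\Big\langle\zeta_i\Bigm|\sum_{k\neq i}b_k\Big\rangle,\qquad S_2=\frac1n\sum_{i<k}\langle\zeta_i\mid\zeta_k\rangle.$$

By Lemma 1.1(ii), $\mathsf Ee^{\langle v\mid\zeta_i\rangle}\leq e^{\|v\|^2/2}$. Set $\lambda=n/(2Jm\sqrt d)$ and suppose that $\lambda\geq1$. Then

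$$\mathsf Ee^{\pm\lambda JS_1}\leq\exp\Big(\frac{\lambda^2J^2smL^2}{2n}\Big)\leq e^{\lambda/8}.$$

The variable $S_2$ is affine in each $\zeta_i$. Its exponential moments can therefore only increase when the $\zeta_i$ are replaced, one at a time, by standard Gaussian vectors. With $\theta=\pm1/(2m\sqrt d)$, this gives

$$\mathsf Ee^{\pm\lambda JS_2}\leq\big[(1-(m-1)\theta)(1+\theta)^{m-1}\big]^{-d/2}\leq e^{d\theta^2m^2/2}=e^{1/8}.$$

Here we used $-\ln(1-a)\leq a+a^2$ for $|a|\leq1/2$. Since $(a-3/8)^+\leq e^{\lambda(a-3/8)}$, we conclude that

$$\mathsf E(|\xi|-1)^+\leq4e^{-\lambda/4}.\tag{11}$$

Thus Lemma 2.1 implements the test in (9) with error at most $4e^{-\lambda/4}$.

*The cost.* By (3), it suffices to run $O(\Lambda)$ trials, each within $c\varepsilon/\Lambda$ of (9). We take $\lambda$ of order $\Lambda$, so that $n=O(m\sqrt d\,\Lambda^2)$. We also reject whenever the Poisson variable exceeds $C\Lambda$.

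A trial then needs $O(\Lambda)$ draws from kernels $K_{t,s}$. Lemma 2.2 provides each of them within $c\varepsilon/\Lambda^2$ for $O(m\kappa\Lambda)$ calls. We have $\kappa\leq1+2mJL^2$ for the first draw, and $\kappa\leq1+m$ for the others. Each of the $O(\Lambda)$ copies of (10) needs $mn$ further calls. Altogether, a trial costs $O(m^2L^2\Lambda^2+m^2\sqrt d\,\Lambda^3)$, and (8) follows. □

**Remark 2.5**

(i) The weight $c_s$ also appears in the Feynman–Kac correctors for products of diffusion models [22], where the fields $b_{i,s}$ are available. Here they are only seen through noise. The point of (11) is that their scalar products can be estimated well enough from about $m\sqrt d$ samples per function.

(ii) At low accuracy the test is unnecessary. For $\eta=1$ and $L\geq1$, take $t=\varepsilon^2/L^2$, draw $y\sim K_{1,t}(0)$ by Lemma 2.2, and draw $x\sim\mathsf N(y,t)$. The above estimates give error $O(\varepsilon)$ at cost $O(m^2L^2\varepsilon^{-2}\Lambda)$.

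## 3 A lower bound for splitting algorithms

If two summands carry the same small oscillation, the target responds to the product of the two amplitudes. We show that an algorithm needs many calls to reproduce this response for all pairs of summands.

Fix smooth functions $\alpha,\chi\colon\mathbb R\to[0,1]$ such that $\alpha=0$ on $]-\infty,0]$, $\alpha=1$ on $[1/4,+\infty[$, $\chi=1$ on $[0,16]$, and $\chi=0$ on $[25,+\infty[$. Let $\omega=(q,\vartheta)$, where $q$ is a standard Gaussian vector in $\mathbb R^d$ and $\vartheta$ is an independent uniform phase. Set

$$A(x)=\alpha(x_1)\chi(\|x\|^2/d),\qquad p_\omega(x)=A(x)\cos(\langle q\mid x\rangle+\vartheta)\,1_{\{\|q\|^2\leq2d\}}.\tag{12}$$

The gradient and the Hessian of $A$ are bounded by absolute constants. Let $\mathcal K$ be the Hilbert space of square integrable functions of $\omega$, and let $\Phi(x)\in\mathcal K$ be the function $\omega\mapsto p_\omega(x)$. By Markov's inequality,

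$$A(x)^2/4\leq\|\Phi(x)\|^2\leq A(x)^2.\tag{13}$$

**Lemma 3.1** *Let $t>0$ and $\mu\propto e^{-U}$, where $U$ is smooth and $t^{-1}\mathrm{Id}\preceq\nabla^2U\preceq(1+t^{-1})\mathrm{Id}$. Then, for every $g\in\mathcal K$,*

$$\operatorname{Var}_\mu\langle g\mid\Phi\rangle\leq C\|g\|^2/d.\tag{14}$$

*If $t\geq1$, then $\|\int\Phi\,d\mu\|\leq(5/4)^{-d/4}$.*

*Proof.* Set $\beta=1+1/t$, fix $x$, and let $X$ have density proportional to $e^{-U_a}$, where $U_a=U+a\|\cdot-x\|^2/2$ and $a\geq0$. Integration by parts gives

$$\mathsf E\langle X-x\mid\nabla U_a(X)\rangle=d,\qquad\mathsf E\|\nabla U_a(X)\|^2=\mathsf E\Delta U_a(X)\leq d(\beta+a).$$

Hence $\mathsf E\|X-x\|^2\geq d/(\beta+a)$. Integrating $\partial_a\ln\int e^{-U_a}=-\mathsf E\|X-x\|^2/2$ over $[0,1/2]$, we obtain

$$\int e^{-\|x-x'\|^2/4}\mu(dx')\leq\varrho,\quad\text{where}\quad\varrho=\Big(1+\frac1{2\beta}\Big)^{-d/2}.\tag{15}$$

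Define $Tg(x)=\mathsf E_\omega[g(\omega)\cos(\langle q\mid x\rangle+\vartheta)]$. Regard $T$ and $\nabla T$ as operators from $\mathcal K$ to $L^2(\mu)$ and $L^2(\mu;\mathbb R^d)$, respectively. With $y=x-x'$, the kernels of $TT^*$ and $(\nabla T)(\nabla T)^*$ are

$$\tfrac12e^{-\|y\|^2/2}\qquad\text{and}\qquad\tfrac12(\mathrm{Id}-yy^\top)e^{-\|y\|^2/2}.$$

Both have norm at most $e^{-\|y\|^2/4}$. By (15) and Schur's test, $\|T\|^2\leq\varrho$ and $\|\nabla T\|^2\leq\varrho$.

Now let $\|g\|=1$. Then $\langle g\mid\Phi\rangle=A\,T\widetilde g$ with $\|\widetilde g\|\leq1$. If $t\leq1$, Lemma 1.1(i) bounds its variance by $Ct\varrho\leq Ct(1+t/4)^{-d/2}\leq C/d$. If $t\geq1$, its second moment is at most $\varrho\leq(5/4)^{-d/2}$, which gives both assertions. □

**Theorem 3.2** *There exist absolute constants $c>0$ and $d_0$ with the following property. Let $d\geq d_0$ and $m\geq2$. Suppose that a splitting algorithm for (2) has error at most $c/(m^{12}d^3)$ for all smooth convex functions whose Lipschitz constants add up to at most $2/\sqrt\eta$. Then its cost is at least $c\,m^2\sqrt d$.*

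*Proof.* Denote the cost by $N$ and the error by $\varepsilon$. Set $n=m^2\sqrt d$. We may assume that exactly $N$ calls are made and that $N\leq n$. Let $\delta=c_1n^{-3}$, where $c_1$ is a small absolute constant, and set

$$h(x)=\sqrt{d+\|x\|^2},\qquad f_i=h/m+\theta_ip_\omega.\tag{16}$$

Here $\theta\in[0,\delta]^m$ has at most two nonzero entries. The function $h$ is $1$-Lipschitz and $0\preceq\nabla^2h\preceq\mathrm{Id}$. On the support of $A$, $\nabla^2h\succeq26^{-3/2}d^{-1/2}\mathrm{Id}$. Moreover, $\|\nabla p_\omega\|\leq C\sqrt d$ and $\|\nabla^2p_\omega\|\leq Cd$. Hence, for $c_1$ small, the functions (16) are admissible.

Set $\psi(x)=\operatorname{sign}x_1$. Let $a_\omega(\theta)$ be the expected value of $\psi$ at the output, and let $e_\omega(\theta)$ be its expected value under the target. Then $|a_\omega-e_\omega|\leq2\varepsilon$.

*Comparison of the responses.* Denote by $\mathsf E_0$ the expectation for a run with $\theta=0$. The law of this run does not depend on $\omega$. Let $i_k$ be the index chosen at the $k$th call, $X_k$ the answer, and $\mu_k$ the conditional law of $X_k$ in this run. The likelihood ratio for the parameter $\theta$ is

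$$\prod_{k=1}^N\frac{\exp(-\theta_{i_k}p_\omega(X_k))}{\int\exp(-\theta_{i_k}p_\omega)\,d\mu_k}.\tag{17}$$

Since $|p_\omega|\leq1$, the partial derivatives of orders one to three of its logarithm are bounded by $CN$. Thus the third partial derivatives of $a_\omega$ are bounded by $Cn^3$. Likewise, those of $e_\omega$ are bounded by $C$. Taking mixed differences with increment $\delta$ gives, for $i\neq j$,

$$|\partial_i\partial_ja_\omega(0)-\partial_i\partial_je_\omega(0)|\leq8\varepsilon/\delta^2+Cn^3\delta\leq1/50.\tag{18}$$

The last inequality holds if first $c_1$ and then $c$ are small enough, because $\varepsilon\leq cn^{-6}$.

*The response of the target.* Let $\pi_0=\mathsf G_h(0,1)$ and $\overline\Phi=\int\Phi\,d\pi_0$. Since $\int\psi\,d\pi_0=0$ and $A$ vanishes on $\{x_1\leq0\}$, (13) yields

$$\mathsf E_\omega\partial_i\partial_je_\omega(0)=\int\psi\,\|\Phi-\overline\Phi\|^2d\pi_0\geq\frac14\int A^2d\pi_0-2\|\overline\Phi\|.\tag{19}$$

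Under $\pi_0$, the conditional law of $x_1$ given the other coordinates has an even convex potential with second derivative at most $2$. Its density is therefore at most $1$, and $\pi_0\{x_1\geq1/4\}\geq1/4$. Lemma 1.1(i) gives $\int\|x\|^2d\pi_0\leq d$, so $\pi_0\{\|x\|^2>16d\}\leq1/16$. Hence $\int A^2d\pi_0\geq3/16$. By Lemma 3.1, the right-hand side of (19) is at least $1/25$ when $d\geq d_0$.

*The response of the algorithm.* Set

$$D_k=\Phi(X_k)-\int\Phi\,d\mu_k,\qquad S_{i,k}=\sum_{l\leq k,\ i_l=i}D_l,\qquad S_k=\sum_iS_{i,k}.$$

The logarithm of (17) is separable in $\theta$. Consequently,

$$\sum_{i<j}\mathsf E_\omega\partial_i\partial_ja_\omega(0)=\mathsf E_0[\psi(\text{output})\,Q],\tag{20}$$

where

$$Q=\sum_{i<j}\langle S_{i,N}\mid S_{j,N}\rangle=\sum_{k=1}^N\langle D_k\mid S_{k-1}-S_{i_k,k-1}\rangle.$$

The terms of the last sum are martingale differences, and Lemma 3.1 applies to every $\mu_k$, whatever its center and step. Furthermore, orthogonality of martingale increments gives

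$$\mathsf E_0\|S_{k-1}-S_{i_k,k-1}\|^2\leq2\mathsf E_0\|S_{k-1}\|^2+2\sum_i\mathsf E_0\|S_{i,k-1}\|^2\leq4N.$$

Thus $\mathsf E_0Q^2\leq CN^2/d$. Combining (18), (19), and (20), we obtain $\binom m2/50\leq CN/\sqrt d$. □

**Remark 3.3**

(i) Suppose that $d\geq d_0$, $4\leq\eta L^2\leq\sqrt d$, and $\varepsilon\leq c/(m^{12}d^3)$. By Theorems 2.4 and 3.2, the optimal cost is $m^2\sqrt d$ up to a factor $O(\ln^4(md/\varepsilon))$. Remark 2.5(ii) shows that some restriction on $\varepsilon$ is needed. We do not know whether the dependence on $L$ in (8) is optimal for larger $L$.

(ii) When function values are available, the Lipschitz problem can be solved with only polylogarithmic dependence on $d$ [12]. The factor $\sqrt d$ is thus due to the nature of the oracles. Random perturbations and second moment bounds are classical sources of such factors in nonparametric testing [14].

## 4 Splitting for general convex functions

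We now allow arbitrary functions in $\Gamma_0(\mathbb R^d)$, including indicator functions and barriers. The algorithm is given a number $R\geq2$ such that, for some point $x_0\in\bigcap_i\operatorname{dom}f_i$,

$$\|x_0-r\|\leq R\sqrt\eta\qquad\text{and}\qquad\max_{1\leq i\leq m}\ \sup_{\|x-x_0\|\leq\sqrt\eta/R}|f_i(x)-f_i(x_0)|\leq R.\tag{21}$$

The point $x_0$ is not given. Convex functions are continuous on the interior of their domains, so (21) holds for some $R$ whenever (2) is defined. We fix $\varepsilon\in\,]0,1/2]$ and call a quantity *polynomial* if it is at most $(md\ln(R/\varepsilon))^C$.

### 4.1 Centering in the product space

Let $\mu$ be a log-concave probability measure with mean $b$ and invertible covariance $\Sigma$. We use two facts from [18, Theorem 5.14 and Lemma 5.17]. First, on $\{x\mid\|x-b\|_{\Sigma^{-1}}\leq1/9\}$, the density of $\mu$ is at least $e^{-5d}$ times its supremum. Second,

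$$(\forall s>0)\quad\mu\{x\mid\|x-b\|_{\Sigma^{-1}}>s\sqrt d\}\leq e^{1-s}.\tag{22}$$

As in [8], set $\boldsymbol j(x)=(x,\ldots,x)\in(\mathbb R^d)^m$ and $\boldsymbol D=\operatorname{ran}\boldsymbol j$. For $\boldsymbol v\in(\mathbb R^d)^m$, define

$$\Psi(\boldsymbol v)=\sum_i\ln\int\exp\Big(\langle v_i\mid x\rangle-f_i(x)-\frac{\|x\|^2}{2m}\Big)dx,\qquad\mu_i=\mathsf G_{f_i}(mv_i,m).\tag{23}$$

Then $\boldsymbol b=\nabla\Psi(\boldsymbol v)$ consists of the means $b_i$ of the $\mu_i$. The Hessian $\boldsymbol\Sigma=\nabla^2\Psi(\boldsymbol v)\preceq m\,\mathrm{Id}$ is block diagonal, and its blocks are their covariances $\Sigma_i$.

A centered log-concave real random variable satisfies $|\mathsf EX^3|\leq2(\mathsf EX^2)^{3/2}$, so $\Psi$ is self-concordant [4]. Hence [20, Section 4.1], with $\rho=\|\boldsymbol v'-\boldsymbol v\|_{\boldsymbol\Sigma}$,

$$\langle\nabla\Psi(\boldsymbol v')-\boldsymbol b\mid\boldsymbol v'-\boldsymbol v\rangle\geq\frac{\rho^2}{1+\rho},\qquad\text{and, if }\rho<1,\quad\|\nabla\Psi(\boldsymbol v')-\boldsymbol b\|_{\boldsymbol\Sigma^{-1}}\leq\frac\rho{1-\rho}.\tag{24}$$

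**Proposition 4.1** *Suppose that (21) holds with $r=0$ and $\eta=1$, and set $\alpha=1/200$. With a polynomial number of calls, one can compute $\boldsymbol v\in\boldsymbol D^\perp$, $\bar x\in\mathbb R^d$, and a block diagonal matrix $\widehat{\boldsymbol\Sigma}$ such that, with probability at least $1-\varepsilon$,*

$$\boldsymbol\Sigma/2\preceq\widehat{\boldsymbol\Sigma}\preceq2\boldsymbol\Sigma\qquad\text{and}\qquad\|\boldsymbol b-\boldsymbol j(\bar x)\|_{\boldsymbol\Sigma^{-1}}\leq13\alpha.\tag{25}$$

*Proof.* Additive constants do not affect the oracles, so assume that $f_i(x_0)=0$. Then (21) implies that

$$f_i\geq-R^2\|\cdot-x_0\|.\tag{26}$$

Hence $\Psi(0)\leq(mdR)^C$. The ball in (21) contains a ball of radius $1/(4R)$ on which $\langle v_i\mid x-x_0\rangle\geq\|v_i\|/(2R)$. Restricting the integrals in (23) to these balls gives

$$(\forall\boldsymbol v\in\boldsymbol D^\perp)\quad\Psi(\boldsymbol v)\geq\sum_i\|v_i\|/(2R)-(mdR)^C.$$

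Thus $\Psi$ has a minimizer $\boldsymbol v^*$ on $\boldsymbol D^\perp$, and $\|\boldsymbol v^*\|\leq P$ for a known $P=(mdR)^C$. Optimality gives $\nabla\Psi(\boldsymbol v^*)=\boldsymbol j(x^*)$ for some $x^*$.

Run the ellipsoid method [13] in $\boldsymbol D^\perp$, starting from the ball of radius $P+1$ about $0$. If the current center $\boldsymbol v$ is outside this ball, cut with a half-space containing the ball. Otherwise, compute empirical means and covariances such that

$$\|\widehat{\boldsymbol b}-\boldsymbol b\|_{\boldsymbol\Sigma^{-1}}\leq\alpha\qquad\text{and}\qquad\boldsymbol\Sigma/2\preceq\widehat{\boldsymbol\Sigma}\preceq2\boldsymbol\Sigma.$$

By (22) and affine invariance, polynomially many samples ensure this at polynomially many centers, with total failure probability at most $\varepsilon$. Stop if some $\bar x$ satisfies $\|\widehat{\boldsymbol b}-\boldsymbol j(\bar x)\|_{\widehat{\boldsymbol\Sigma}^{-1}}\leq8\alpha$. This is a least-squares test, and it implies (25). Otherwise $\widehat{\boldsymbol b}\notin\boldsymbol D$, and we keep the half-space $\langle\widehat{\boldsymbol b}\mid\cdot-\boldsymbol v\rangle\leq0$.

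Set $\beta=\alpha^2/(3mP)$. Suppose that the method has not stopped after $Cm^2d^2\ln(P/\beta)$ iterations. By comparison of volumes, a cut at some center $\boldsymbol v$ has removed a point $\boldsymbol v'\in\boldsymbol D^\perp$ with $\|\boldsymbol v'-\boldsymbol v^*\|\leq\beta$. This center lies in the initial ball, so $\|\boldsymbol b-\boldsymbol j(x^*)\|\leq3mP$. With $\rho=\|\boldsymbol v^*-\boldsymbol v\|_{\boldsymbol\Sigma}$, (24) gives

$$\begin{aligned}0&<\langle\widehat{\boldsymbol b}-\boldsymbol j(x^*)\mid\boldsymbol v'-\boldsymbol v\rangle\\&=\langle\boldsymbol b-\boldsymbol j(x^*)\mid\boldsymbol v^*-\boldsymbol v\rangle+\langle\boldsymbol b-\boldsymbol j(x^*)\mid\boldsymbol v'-\boldsymbol v^*\rangle+\langle\widehat{\boldsymbol b}-\boldsymbol b\mid\boldsymbol v'-\boldsymbol v\rangle\\&\leq-\frac{\rho^2}{1+\rho}+\alpha^2+\alpha(\rho+\alpha).\end{aligned}$$

Therefore $\rho\leq3\alpha$, and (24) yields $\|\boldsymbol b-\boldsymbol j(x^*)\|_{\boldsymbol\Sigma^{-1}}\leq4\alpha$. But then $x^*$ passes the stopping test at $\boldsymbol v$, since $5\sqrt2<8$. This is a contradiction. □

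### 4.2 Sampling from unbiased estimates of a potential

The next lemma combines the Lipschitz regularization and lattice walk approach of Applegate and Kannan [1] with Lemma 2.1.

**Lemma 4.2** *Let $M\geq d$ be an integer, let $U\colon\mathbb R^d\to[0,+\infty[$ be convex, and let $\nu\propto e^{-U}$ be a probability measure. Suppose that $U\leq M$ on the unit ball and that $\nu\{\|x\|>M\}\leq\varepsilon$. Suppose also that, for every $x$, one can sample a variable $\xi_x$ such that*

$$\mathsf E\xi_x=U(x)\qquad\text{and}\qquad\mathsf E\exp\frac{|\xi_x|}{M(1+U(x))}\leq2.\tag{27}$$

*Then $\nu$ can be sampled within $3\varepsilon$ in total variation from at most $(M\ln(4/\varepsilon))^C$ such variables.*

*Proof.* In this proof, "polynomial" refers to the last bound. By Bernstein's inequality, the average of $n$ copies of $\xi_x$ is within $a(1+U(x))$ of $U(x)$, except with probability $2e^{-cn\min\{a^2,a\}/M^2}$. Hence, for polynomial $B$, one can estimate $\min\{U(x),B\}$ to inverse polynomial accuracy, with failure probability $\delta$, from a polynomial multiple of $\ln(2/\delta)$ samples.

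*A Lipschitz minorant.* Set

$$\phi(x,t)=tU(x/t)+2M(t-1),\qquad W(x)=\min_{t\geq1}\phi(x,t).$$

Then $W$ is convex and $0\leq W\leq U$. For $h\geq0$ and $\|e\|\leq1$, convexity gives $\phi(x+he,t+h)\leq\phi(x,t)+3Mh$. Thus $W$ is $3M$-Lipschitz and, with $t_k=1+k/(3M)$,

$$W(x)\leq\min_{k\geq0}\phi(x,t_k)\leq W(x)+1.\tag{28}$$

Since $U\geq0$ and $t_k^d\leq e^{k/3}$, it follows that

$$\int e^{-W}\leq e\sum_{k\geq0}e^{-2k/3}t_k^d\int e^{-U}\leq10\int e^{-U}.\tag{29}$$

On $Q=[-M,M]^d$ we have $W\leq4M^3$. There, the minimum in (28) is unchanged if we require $k\leq8M^3$ and truncate $U$ at $5M^3$. It can therefore be estimated within $1$ as above.

Divide $Q$ into $(6M^3)^d$ cells of side $\ell=1/(3M^2)$. Let $\widehat W$ be equal, on each cell, to an independent estimate made at its center. With polynomially many samples per cell, a union bound gives

$$|\widehat W-W|\leq3\quad\text{on }Q\tag{30}$$

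with probability at least $1-\varepsilon$. The algorithm computes and stores a value of $\widehat W$ only when it first needs it. For the analysis, we regard the whole table as drawn in advance and fix a table satisfying (30).

*The proposal.* Run the lazy nearest-neighbor Metropolis walk on the cells, with weights $e^{-\widehat W}$. Let $\sigma\propto e^{-W}1_Q$. The isoperimetric inequality for log-concave measures [17] states that a union of cells $S$ has boundary measure at least $2\min\{\sigma(S),1-\sigma(S)\}/\operatorname{diam}Q$ inside $Q$. By (30), the stationary flow through a face is at least $c\ell/d$ times its boundary measure. The conductance is thus at least $c\ell/(d\operatorname{diam}Q)$.

The logarithm of the inverse of the smallest stationary probability is polynomial. By the conductance bound [21], a polynomial multiple of $\ln(2/\delta)$ steps brings the walk within $\delta$ of equilibrium. A uniform point $x$ of the final cell then has a law within $\delta$ of the one proportional to $e^{-\widehat W}1_Q$.

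*The test.* Ideally, we accept $x$ with probability $\exp(\widehat W(x)-U(x)-5)$. By (29) and (30), the ideal trial accepts with probability at least $e^{-8}/20$. Its accepted output has law $\nu(\,\cdot\mid Q)$.

To implement the test, set $B=5M^3+\ln(1/\delta)$ and compute an estimate $\widehat U$ of $\min\{U(x),B\}$ within $1/2$, with failure probability $\delta$. If $\widehat U>B-1$, reject; the ideal acceptance probability is then at most $\delta$. Otherwise, $U(x)\leq B$ and $|\widehat U-U(x)|\leq1/2$. Accept if two independent coins both succeed:

- a coin with the known probability $\exp(\widehat W(x)-\widehat U-4)\leq1$;
- the coin of Lemma 2.1 for $\widehat U-\bar\xi_x$, where $\bar\xi_x$ is a fresh average of copies of $\xi_x$.

Take $\delta=c\varepsilon/\ln(4/\varepsilon)$. By Bernstein's inequality, polynomially many copies ensure that $\mathsf E(|\widehat U-\bar\xi_x|-1)^+\leq\delta$. We truncate the Poisson variable at $C\ln(1/\delta)$. The trial is then implemented within $C\delta$. By (3), $O(\ln(4/\varepsilon))$ trials sample $\nu(\,\cdot\mid Q)$ within $\varepsilon$. Conditioning on $Q$ and the possible failure of (30) each contribute at most $\varepsilon$. □

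### 4.3 Splitting for the oracle of the sum

**Theorem 4.3** *Let $(f_i)_{1\leq i\leq m}$ be functions in $\Gamma_0(\mathbb R^d)$ which satisfy (21) for a known $R\geq2$, and let $\varepsilon\in\,]0,1/2]$. Then there is a splitting algorithm for (2) with error at most $\varepsilon$ and cost at most*

$$\big(md\ln(R/\varepsilon)\big)^C.$$

*Proof.* It suffices to achieve error $5\varepsilon$. Apply Proposition 4.1 and assume that (25) holds. Let $g_i$ be the function $f_i+\|\cdot\|^2/(2m)-\langle v_i\mid\cdot\rangle$ minus its minimum value. Set

$$G_i=e^{-g_i},\qquad V=\sum_ig_i,\qquad Z=\int e^{-V}.$$

Then $\mu_i\propto G_i$ and, since $\boldsymbol v\in\boldsymbol D^\perp$, $\pi\propto e^{-V}$. By strong convexity, if $a_i$ minimizes $g_i$,

$$G_i\leq e^{-\|\cdot-a_i\|^2/(2m)}\leq1,\qquad\int G_i\leq(7m)^{d/2}.\tag{31}$$

*Rounding.* Set $H=\sum_i\widehat\Sigma_i^{-1}$ and $E=\{x\mid\|x-\bar x\|_H\leq\alpha\}$. For $x\in E$, (25) gives $\|x-b_i\|_{\Sigma_i^{-1}}\leq15\alpha<1/9$. Hence $V\leq5md$ on $E$.

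Let $S=\{V\leq5md+1\}$. Since $V$ is nonnegative and $1$-strongly convex, $\operatorname{diam}S\leq7\sqrt{md}$. By (21) and (26), $V\leq V(\bar x)+(mdR)^C$ on the ball in (21). Shrinking this ball toward $\bar x$ shows that $S$ contains a ball of radius $(mdR)^{-C}$. Consequently, $\ln(1/\operatorname{vol}S)$ and $\ln(1/Z)$ are polynomial.

If $\|x-\bar x\|_H>2s\sqrt{md}+1$, then $\|x-b_i\|_{\Sigma_i^{-1}}>s\sqrt d$ for some $i$. Since $e^{-V}\leq G_i$, (22) and (31) yield

$$\pi\{x\mid\|x-\bar x\|_H>2s\sqrt{md}+1\}\leq m(7m)^{d/2}e^{1-s}/Z.\tag{32}$$

This is at most $\varepsilon/2$ for a polynomial value of $s$.

*Smoothing.* For $\tau\in\,]0,1]$, set

$$U=\sum_iU_i,\quad\text{where}\quad U_i(x)=-\ln\int e^{-\|y-x\|^2/(2\tau)}\mu_i(dy).\tag{33}$$

These functions are finite and nonnegative, and they are convex by Prékopa's theorem. The probability measure $\nu\propto e^{-U}$ has density proportional to $\prod_iP_\tau G_i$.

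On every line, $G_i$ is unimodal, so its variation is at most twice its supremum. Thus (31) gives $\|G_i(\cdot+y)-G_i\|_{L^1}\leq2\|y\|(7m)^{d/2}$. Since all the factors are bounded by $1$,

$$d_{\rm TV}(\nu,\pi)\leq\frac1Z\sum_i\|P_\tau G_i-G_i\|_{L^1}\leq\frac{2m\sqrt{\tau d}\,(7m)^{d/2}}Z.\tag{34}$$

We choose $\tau$, with $\ln(1/\tau)$ polynomial, so that this is at most $\varepsilon/2$.

For $x\in E$, restrict the integrals in (33) to $x+\theta(S-x)$, where $\theta=\sqrt\tau/(7\sqrt{md})$. This set lies in $S$ and within distance $\sqrt\tau$ of $x$. We obtain

$$U_i(x)\leq5md+2+\frac d2\ln(7m)+d\ln\frac1\theta+\ln\frac1{\operatorname{vol}S}.\tag{35}$$

Hence $U$ is polynomially bounded on $E$.

*Unbiased evaluation.* Fix $x\in\mathbb R^d$. For $a\geq0$, set $p=a+1/m$. The probability measure proportional to $e^{-a\|y-x\|^2/2}\mu_i(dy)$ is

$$\mathsf G_{f_i}\big((v_i+ax)/p,\ 1/p\big),\tag{36}$$

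so it is sampled by one call. Let $e_i(a)$ be the mean of $\|y-x\|^2$ under (36). Differentiation in $a$ shows that $e_i$ is decreasing and that

$$U_i(x)=\frac12\int_0^{1/\tau}e_i(a)\,da.\tag{37}$$

Set $T=\ln(1+m/\tau)$. Draw $i$ uniformly, draw $\ln(mp)$ uniformly in $[0,T]$, draw $Y$ from (36), and set

$$\xi_x=\frac{mT}2\,p\,\|Y-x\|^2.$$

By (37), $\mathsf E\xi_x=U(x)$.

It remains to bound the tails. By (37), $a\,e_i(a)\leq2U_i(x)$ for $a\leq1/\tau$. Next, for every $v\in\mathbb R^d$, $e^{-\|y-x\|^2/(2\tau)}\leq e^{\langle v\mid y-x\rangle+\|v\|^2/2}$. Integrating against $\mu_i$, using Lemma 1.1(ii), and optimizing in $v$ give $\|b_i-x\|^2\leq2(m+1)U_i(x)$. Since $e_i(0)\leq md+\|b_i-x\|^2$, we obtain

$$p\,e_i(a)\leq a\,e_i(a)+e_i(0)/m\leq d+5U_i(x).$$

Conditionally on $(i,a)$, integrating Lemma 1.1(ii) against a Gaussian measure in $v$ gives $\mathsf E\exp(p\|Y-\mathsf EY\|^2/(4d))\leq\sqrt2$. Moreover, $\|Y-x\|^2\leq2\|Y-\mathsf EY\|^2+2e_i(a)$. Altogether,

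$$\mathsf E\exp\frac{\xi_x}{CmT(d+U(x))}\leq2.\tag{38}$$

Finally, map $E$ affinely onto the unit ball. By (32), (34), (35), and (38), Lemma 4.2 applies with a polynomial $M$. It samples $\nu$ within $3\varepsilon$, and each variable $\xi_x$ costs one call. Adding (34) and the failure probability of Proposition 4.1 completes the proof. □

**Remark 4.4**

(i) The centering problem is an instance of the problem studied in [8]. The mean of $\mathsf G_{f_i}(z,m)$ is a firmly nonexpansive function of $z$, because its Jacobian is symmetric and lies between $0$ and $\mathrm{Id}$. It is therefore the resolvent of a maximal monotone operator $A_i$. The point $x^*$ in Proposition 4.1 is the resolvent of $\sum_iA_i/m$ at $0$.

(ii) Formula (37) is a path sampling identity [11]. Centering keeps $U$ small on $E$, and with it the variance of the estimator, even when the summands have very large slopes which cancel in the sum. We have not optimized the exponent in Theorem 4.3.

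The algorithms of [8] use a constant step, whereas ours use very small steps. The last result shows that this cannot be avoided, even at constant accuracy.

**Proposition 4.5** *Let $\gamma\in\,]0,1]$, $d\geq64/\gamma$, $m=2$, $r=0$, and $\eta=1$. Suppose that a splitting algorithm uses only steps $t\geq\gamma$ and has error at most $1/8$ for all functions satisfying (21) with $R=\sqrt d$. Then its cost is at least $e^{d/6}/8$.*

*Proof.* Let $f_2$ be the indicator function of the box $[-1,1]\times[-d^{-1/2},d^{-1/2}]^{d-1}$, and let

$$f_1^\pm(x)=\max\{\pm x_1,\ 2\|x\|-\sqrt{\gamma d}/2\}.$$

Both pairs satisfy (21) with $x_0=0$. On the box, $f_1^\pm=\pm x_1$. The distance between the two targets is therefore

$$\frac{\int_0^1\sinh(s)e^{-s^2/2}ds}{\int_0^1\cosh(s)e^{-s^2/2}ds}\geq1-e^{-1/2}>\frac38.$$

Hence the two output laws are at distance at least $1/8$.

The functions $f_1^\pm$ agree outside the ball $B$ of radius $\sqrt{\gamma d}/2$ about $0$. Let $\mu=\mathsf G_{f_1^\pm}(z,t)$ with $t\geq\gamma$, and let $X\sim\mu(\,\cdot\mid B)$. Replacing $X$ by $2X-\mathsf EX$ increases the entropy by $d\ln2$. It increases the expected potential by at most $3d/8+\sqrt{\gamma d}\leq d/2$. The relative entropy with respect to $\mu$ equals $-\ln\mu(B)$ before this replacement and is nonnegative after it. Hence $\mu(B)\leq e^{-d(\ln2-1/2)}\leq e^{-d/6}$.

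The answers to any call in the two problems are thus within $e^{-d/6}$ in total variation. After $N$ calls, the output laws are within $Ne^{-d/6}$, and the claim follows. □
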